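# When Does a Gaussian Prior Beat Direct Inversion?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

**Smooth noise** is the exceptional case in the consistency theorem of the poster [1]. When $\beta>2\ell+\frac12$, the posterior mean has squared error of order nearly $n^{-1}$. But in this regime one can apply the inverse operator to the data, with no regularization, and obtain an error exactly proportional to $n^{-1}$. Rates therefore cannot tell us whether the prior is of any use.

**Aim:** To decide when learning the prior scale $\tau$ from the data gives a smaller mean squared error than direct inversion at *every* true solution in the Cameron–Martin space of the inverted noise.

In the diagonal model of [1] the answer depends on one number, $\kappa=4(\beta-2\ell)-2\alpha-1$.

- For $-1<\kappa\le0$, every inverse-gamma hyperprior on $\tau^2$ achieves this once $n$ is large. Over a range of Sobolev balls the saving has the best possible order.
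- For $\kappa<-1$ or $\kappa>0$, no proper hyperprior achieves it. Here we assume $4\Delta>1$, so that the prior lives on that Cameron–Martin space. We do not decide the endpoint $\kappa=-1$.
- Some data-dependent average over $\tau$ achieves it if and only if $\kappa<1.7286\ldots$, the root of $\zeta(\kappa)=2$.

The last obstruction is special to the diagonal case. An arbitrarily small rotation of the prior removes it.

**Earlier work.** Rates for Gaussian priors are studied in [2, 9], and with a learned scale in [15]. Uniform improvement is the Stein effect, which was extended to Gaussian processes in [4, 11]. The explicit estimators there are built from finite-dimensional James–Stein rules.

In finite dimensions, proper Bayes minimax estimators go back to [13]. For unequal variances, [3, 10] obtain minimaxity by adapting the prior to the loss. Strawderman's loss for ridge regression [14] corresponds to our $\kappa=0$. The usual empirical Bayes rules are in general not minimax [16]. Conditions of the form "trace exceeds twice the norm" are classical for particular families of estimators [5, 6].

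To our knowledge, it was not known whether the ordinary hierarchical Gaussian process prior can be exactly minimax. This is our main result, Theorem 1.

## PROBLEM SET-UP - GENERAL CASE

In an infinite-dimensional separable Hilbert space $\mathcal X$ we observe
$$y=\mathcal A^{-\ell}u^\dagger+n^{-1/2}\xi,\qquad \xi\sim\mathcal N(0,C_1).$$

- **Smooth noise:** we assume that $\mathcal A^\ell\xi\sim\mathcal N(0,Q)$ with $Q$ injective and trace class. *Direct inversion* is $z=\mathcal A^\ell y$. Its risk is the constant $\operatorname{tr}Q/n$, which is the minimax risk over $Q^{1/2}\mathcal X$.

- **Prior:** $u\sim\mathcal N(0,\tau^2C_0)$, where $C_0=JQ$ with $J$ compact. Writing $t=n\tau^2$, the posterior mean is
$$m_t=z-S_tz,\qquad S_t=(I+tJ)^{-1}.$$
The inverse exists by the Fredholm alternative, since $Q(I+tJ^*)=Q+tC_0$ is injective. We set $m_\infty=z$.

- **Rules:** a *rule* assigns to the data, measurably, a probability measure $\rho$ on $[0,\infty]$, and returns $\hat u=\int m_t\,\rho(dt)$. Point masses give all data-driven choices of $\tau$. The posterior law of $t$ under a hyperprior gives the hierarchical posterior mean.

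A rule **improves on direct inversion** if
$$R_n(u^\dagger):=\mathbb E\|\hat u-u^\dagger\|^2<\frac{\operatorname{tr}Q}{n}\qquad\text{for all }u^\dagger\in Q^{1/2}\mathcal X .$$
A deterministic finite $\tau(n)$ never does so, because its bias is unbounded in $u^\dagger$.

## PROBLEM SET-UP - DIAGONAL CASE

As in [1], let $C_0$, $\mathcal A^{-\ell}$ and $C_1$ have eigenvalues $k^{-1-2\alpha}$, $k^{-2\ell}$ and $k^{-2\beta}$ in one orthonormal basis $\{\phi_k\}$. Let $\mathcal H^s$ have norm $\|u\|_s^2=\sum k^{2s}\langle u,\phi_k\rangle^2$. Put
$$b=\beta-2\ell,\qquad p=4\Delta=1+2\alpha-2b,\qquad \kappa=2b-p .$$
Then $Q$ and $J$ have eigenvalues $q_k=k^{-2b}$ and $\mu_k=k^{-p}$. Our standing assumptions become $b>\frac12$ and $p>0$, and $Q^{1/2}\mathcal X=\mathcal H^b$.

## UNIFORM IMPROVEMENT - DIAGONAL CASE

**Theorem 1.** Assume $b>\frac12$ and $p>1$.

i) Let $-1<\kappa\le0$, and give $\tau^2$ a fixed inverse-gamma hyperprior. There is an $n_0$, independent of $u^\dagger$, such that for $n\ge n_0$ the hierarchical posterior mean improves on direct inversion. It is then minimax and admissible on $\mathcal H^b$.

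ii) Let $\kappa<-1$ or $\kappa>0$. For every $n$ and every proper hyperprior on $\tau^2\in[0,\infty)$, some finite combination $u^\dagger$ of the $\phi_k$ has $R_n(u^\dagger)>\operatorname{tr}Q/n$.

**Observation:** The window in (i) is $2b-\frac12\le\alpha<2b$, so the prior must be about twice as smooth as the inverted noise. For Brownian bridge noise ($b=1$) the window is $\frac32\le\alpha<2$. Its left endpoint is the cubic spline prior.

**Theorem 2.** In the setting of Theorem 1(i), let $\max(b,2b-1)<\gamma\le\alpha+\frac12$. As $n\to\infty$,
$$\frac{\operatorname{tr}Q}{n}-\sup_{\|u^\dagger\|_\gamma\le1}R_n(u^\dagger)\asymp n^{-\frac{\gamma}{2\Delta+\gamma-\alpha}} .$$
No estimator has a saving of larger order on this ball.

**Observation:** This is the exponent that [1] finds for the error under rough noise. Under smooth noise it describes the saving.

**Theorem 3.** Assume $b>\frac12$ and $p>0$, fix $n$, and let $\kappa_*=1.7286\ldots$ solve $\zeta(\kappa_*)=2$.

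i) If $\kappa<\kappa_*$, some rule improves on direct inversion.

ii) If $\kappa\ge\kappa_*$, every rule with $R_n\le\operatorname{tr}Q/n$ on $\mathcal H^b$ equals direct inversion almost surely, for each $u^\dagger\in\mathcal H^b$.

**Observation:** Theorems 1 and 3 also cover rough noise, including white noise, if the error is measured in $\mathcal H^{-r}$ with $b+r>\frac12$. Only the weights $q_k$ in the loss change, and $\kappa$ becomes $\kappa+2r$.

## UNIFORM IMPROVEMENT - NON-DIAGONAL CASE

**Theorem 4.** In the general set-up, suppose that no eigenvector of $Q$ for its largest eigenvalue is an eigenvector of $C_0$. Then for every $n$ some rule improves on direct inversion.

**Observation:** Take a diagonal problem with $\kappa\ge\kappa_*$ and rotate $C_0$ by any angle in $(0,\pi/2)$ in the plane of $\phi_1,\phi_2$. The new prior has the same eigenvalues, null sets and Hilbert scale as the old one. Yet improvement is impossible before the rotation and possible after it. The rule in Theorem 4 is not derived from a hyperprior, and we make no claim about the size of its saving.

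## PROOFS - HIERARCHICAL PRIORS

### Notation and the risk identity

Put $x_k=\sqrt{n/q_k}\,\langle z,\phi_k\rangle=\theta_k+\varepsilon_k$. The $\varepsilon_k$ are independent standard normal, and $u^\dagger\in\mathcal H^b$ means $\theta\in\ell^2$. Let
$$g(\mu)=\frac{\mu}{1+\mu},\qquad g_k(t)=g(t\mu_k),\qquad s_k=1-g_k .$$
A bar denotes integration in $t$ against $\rho$. For any rule,
$$\mathcal E(\theta):=nR_n-\operatorname{tr}Q=\mathbb E\sum_kq_k\big(\bar s_k^2x_k^2-2\bar s_kx_k\varepsilon_k\big).\tag{1}$$

In this section $p>1$. If $\pi$ is the prior law of $t$, its posterior law is
$$\rho_x(dt)\propto e^{(G(t)-\Lambda(t))/2}\pi(dt),\qquad G=\sum_kx_k^2g_k,\qquad \Lambda=\sum_k\log(1+t\mu_k).$$
Since $g_k$ increases in $t$, both $\bar s_j$ and $f_v(x):=\rho_x([0,v])$ are nonincreasing in every $|x_k|$.

Comparison with an integral gives, uniformly in $t>0$,
$$t\Lambda'(t)=\sum_kg_k(t)=c_pt^{1/p}+O(1),\qquad c_p=\int_0^\infty g(y^{-p})\,dy.\tag{2}$$
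Summation by parts then shows that, for fixed $A<p$,
$$\sum_{k\le m}x_k^2\le K+Am\ \text{ for all }m\quad\Longrightarrow\quad G(t)-\Lambda(t)\le K+C-ct^{1/p}.\tag{3}$$
For $\theta\in\ell^2$ and $1<A<p$, the hypothesis holds almost surely with some finite $K\ge0$.

We have $\partial_k\bar s_k=-x_k\operatorname{Var}_\rho s_k$. Gaussian integration by parts in each term of (1), as in [12], gives
$$\mathcal E=\mathbb E\,[\bar B-2\bar h+V],\tag{4}$$
where
$$B(t)=\sum_k q_ks_k^2x_k^2,\qquad h(t)=\sum_k q_ks_k,\qquad V=\sum_k q_kx_k^2\operatorname{Var}_\rho s_k\ge0 .$$

If $\kappa\le0$, then $q_k=\mu_k^a$ with $a=2b/p\in(1/p,1]$. In that case define $H$ by the first formula below; the second follows from it:
$$H(t)=\int_0^\infty\frac{y^{-pa}\,dy}{1+ty^{-p}}=H(1)\,t^{1/p-a},\qquad \int_0^\infty\frac{y^{-pa}\,dy}{(1+ty^{-p})^2}=(tH)'=\frac{1-\kappa}{p}H(t).\tag{5}$$
Both integrands are unimodal and at most $t^{-a}$. Hence $h$ and $\sum q_ks_k^2$ equal these two integrals up to $O(t^{-a})$.

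We will use the standard fact that the $L^M$ norm of a Gaussian polynomial of degree two is at most $C_M$ times its $L^2$ norm.

### Proof of Theorem 1(i)

We show that $\bar B$ is at most about $(1-\kappa)\bar H$ for all data, and that $V$ is negligible in expectation. The first lemma expresses $B(t)$ through comparisons of the likelihood at $t$ with the likelihood at other scales. Write $g_*(\mu)=\mu/(1+\mu)^2$.

**Lemma 1.** For every $\delta>0$ there is a positive measure $\omega$ on $(0,\infty)$ with $\int(T^{1/p}+T^{-1})\,d\omega<\infty$ and
$$0\le\int[g(T\mu)-g(\mu)]\,\omega(dT)-\frac{\mu^a}{(1+\mu)^2}\le\delta g_*(\mu)\qquad(\mu>0).\tag{6}$$

*Proof.* For $a<1$ there is a $c_a>0$ with
$$\frac{\mu^a}{(1+\mu)^2}=c_a\int_0^\infty\frac{g_*(\mu)}{1+T\mu}\,T^{-a}\,dT .$$
Moreover
$$\frac{g_*(\mu)}{1+T\mu}=\frac{T\,[g(T\mu)-g(\mu)]}{(T-1)^2}-\frac{g_*(\mu)}{T-1}.$$
Delete a small neighbourhood of $T=1$ from the integral, and let $\omega_0=c_aT^{1-a}(T-1)^{-2}dT$ on the rest. Up to an error of at most $\delta g_*/4$, the function $\mu^a/(1+\mu)^2$ equals
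$$\int[g(T\mu)-g(\mu)]\,d\omega_0+c\,g_*(\mu)$$
for some real $c$. The required moments of $\omega_0$ are finite because $1/p<a<1$. For $a=1$ take $\omega_0=0$ and $c=1$.

As $T\to1$ we have $g(T\mu)-g(\mu)=(T-1)g_*(\mu)(1+O(|T-1|))$, uniformly in $\mu$. So a point mass close to $1$, on the appropriate side, represents $(c+\delta/2)g_*$ within $\delta g_*/4$. Add it to $\omega_0$. ∎

Multiplying (6) by $\mu$ and letting $\mu\to\infty$ gives the first inequality below. Integrating (6) over $y$ with $\mu=y^{-p}$, and using (5), gives the second:
$$\int(1-T^{-1})\,d\omega\ge0,\qquad pc_p\int(T^{1/p}-1)\,d\omega\le(1-\kappa+C\delta)H(1).\tag{7}$$

Fix $\lambda\in(1-\kappa,2)$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $x$ and $\theta$.

**Lemma 2.** We have $\bar h=(1+o(1))\bar H$. Also $B(t)\le\lambda H(t)+r(t)$, where $r\ge0$ and $\bar r=o(1)\bar H$.

*Proof.* The density of $\rho_x$ with respect to $dt/t$ is
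$$P(t)\propto t^{-\nu}\exp\big(\tfrac12G(t)-\tfrac12\Lambda(t)-n\sigma/t\big),$$
where $\nu,\sigma>0$ are the inverse-gamma parameters.

Fix $t_0\ge1$. Since $G$ is increasing, for $t\le t_0$ and $t'\in[2t_0,3t_0]$ we have $P(t)/P(t')\le C(t_0)t^{-\nu}e^{-n\sigma/(2t)}$. Therefore
$$\int_0^{t_0}t^{-a}\rho(dt)\le o(1)\,\rho([2t_0,3t_0])\le o(1)\bar H.\tag{8}$$
For $t\ge t_0$ we have $t^{-a}\le Ct_0^{-1/p}H(t)$. As $t_0$ is arbitrary, $\overline{t^{-a}}=o(1)\bar H$. This proves the first claim.

By (6), $B(t)\le t^{-a}\int[G(Tt)-G(t)]\,\omega(dT)$. By (2),
$$G(Tt)-G(t)=2\log\frac{P(Tt)}{P(t)}+pc_pt^{1/p}(T^{1/p}-1)-\frac{2n\sigma}{t}(1-T^{-1})+O(|\log T|).$$
For small $\delta$, (7) now gives $B\le\lambda H+r$ with
$$r(t)=t^{-a}\Big(C+2\int\log_+\frac{P(Tt)}{P(t)}\,\omega(dT)\Big).$$
Apply $\log_+w\le L+e^{-L}w$ with $L=a|\log T|$. This yields
$$\int t^{-a}\log_+\frac{P(Tt)}{P(t)}\,\rho(dt)\le(1+|\log T|)\,\overline{t^{-a}} .$$
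Hence $\bar r\le C\,\overline{t^{-a}}=o(1)\bar H$. ∎

The saving $\mathbb E\bar H$ can be arbitrarily small as $\theta$ varies, so we cannot simply discard events of small probability. The next lemma lets us bound their contribution by a multiple of $\mathbb E\bar H$.

For a finite index set $I$ put
$$D_I=\sum_{k\in I}(1+\theta_k^2),\qquad \Xi_I=\sum_{k\in I}(x_k\varepsilon_k-1),$$
$$\Omega_I=\big\{|\Xi_I|\le D_I^{3/4},\ \ D_I/2\le|x_I|^2\le2D_I\big\}.$$
Both $\Xi_I$ and $|x_I|^2-D_I$ are centred, with variance at most $4D_I$. So for every $M$,
$$\mathbb E\big[(1+|\Xi_I|)\mathbf 1_{\Omega_I^c}\big]\le C_MD_I^{-M}.\tag{9}$$
Let $x^I$ denote $x$ with its coordinates in $I$ set to zero.

**Lemma 3.** There are $N_0$ and $C$, depending only on $b$ and $p$, with the following property. For every integer interval $I=(A,N]$ with $N\ge N_0$ and $0\le A\le N/2$,
$$\Gamma_I:=\mathbb Ef_{N^p}(x^I)\le CD_I^{8b}\,\mathbb E\bar H .$$

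*Proof.* We compensate for restoring $x_I$ by slightly shrinking a much longer block. Put
$$N'=N+\lceil D_I^4\rceil,\qquad K=(N,N'],\qquad I'=I\cup K,\qquad v=3N'^p .$$
Let $\eta=16D_I/D_K$. Then $\eta\le16D_K^{-3/4}\le\frac12$ if $N_0$ is large. Let $x'$ be $x$ with $x_K$ multiplied by $1-\eta$.

Work on the event $\Omega_K\cap\{|x_I|^2\le2D_I\}$. There $L:=|x_K|^2-|x_K'|^2\ge8D_I$. For $k\in K$ we have $g_k(t)\le\frac12$ when $t\le N^p$, and $g_k(t)\ge\frac34$ when $t\ge v$. Hence
$$G_{x'}-G_{x^I}\ge-\tfrac L2\ \text{ on }[0,N^p],\qquad G_{x'}-G_{x^I}\le2D_I-\tfrac{3L}4\le-\tfrac L2\ \text{ on }[v,\infty).$$
So the posterior odds of $[0,N^p]$ against $(v,\infty)$ are at least as large at $x'$ as at $x^I$. This implies $f_v(x')\ge f_{N^p}(x^I)$.

A change of variables gives $\mathbb Ef_v(x)=\mathbb E[f_v(x')\mathcal J]$, where
$$\mathcal J=(1-\eta)^{|K|}\exp\big(\eta\langle x_K,\varepsilon_K\rangle-\tfrac12\eta^2|x_K|^2\big).$$
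On $\Omega_K$ we have $\log\mathcal J\ge\eta\Xi_K-2\eta^2D_K\ge-C$. The event $\{|x_I|^2\le2D_I\}$ has probability at least $\frac12$ and is independent of $x^I$. Thus
$$\mathbb E\big[f_{N^p}(x^I)\mathbf 1_{\Omega_K}\big]\le C\,\mathbb Ef_v\le C\,\frac{\mathbb E\bar H}{H(v)}\le CD_I^{8b}\,\mathbb E\bar H .$$

On $\Omega_K^c$ use $f_{N^p}(x^I)\le f_{N'^p}(x^{I'})$, whose right side is independent of $x_K$. We obtain
$$\Gamma_I\le CD_I^{8b}\,\mathbb E\bar H+\mathbb P(\Omega_K^c)\,\Gamma_{I'} .$$
Since $D_{I'}\le2D_K$, (9) gives $\mathbb P(\Omega_K^c)\le\frac12D_{I'}^{-8b}$ for large $N_0$. The interval $I'$ is again of the allowed form. So the supremum $\mathcal S\le1$ of $\Gamma_ID_I^{-8b}$ over allowed intervals satisfies $\mathcal S\le C\,\mathbb E\bar H+\mathcal S/2$. ∎

**Lemma 4.** Let $W=\iint H(t)(1-t/t')_+^2\,\rho(dt)\rho(dt')$. Then $\mathbb EW=o(1)\,\mathbb E\bar H$.

*Proof.* Put
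$$\Phi_v=\iint\mathbf 1_{t\le v<t'}\,(1-v/t')\,\rho(dt)\rho(dt')\le f_v .$$
If $w=1-t/t'>0$ and $v\in[t,t(1+w/2)]$, then $1-v/t'\ge w/2$ and $H(v)\ge cH(t)$. Hence
$$W\le C\int_0^\infty H(v)\Phi_v\,\frac{dv}{v}.$$

Let $t_0$ be large. For $v\ge t_0$ take $A=\lceil v^{1/p}\rceil$ and $I=(A,2A]$. For $k\in I$ and $t\le v<t'$,
$$g_k(t')-g_k(t)\ge(1-v/t')\,g_*(v\mu_k)\ge c\,(1-v/t').$$
Differentiating the posterior therefore gives
$$-x_k\partial_kf_v=x_k^2\iint\mathbf 1_{t\le v<t'}\,[g_k(t')-g_k(t)]\,\rho(dt)\rho(dt')\ge c\,x_k^2\Phi_v .$$
Sum over $I$ and integrate by parts to get
$$c\,\mathbb E\big[|x_I|^2\Phi_v\big]\le-\mathbb E[f_v\Xi_I].$$

Split according to $\Omega_I$. On its complement use $\Phi_v\le f_v\le f_{(2A)^p}(x^I)$, independence, (9) and Lemma 3. The result is
$$\mathbb E\Phi_v\le CD_I^{-1/4}\,\mathbb Ef_v+C_MD_I^{-M}\Gamma_I\le Ct_0^{-1/(4p)}\big(\mathbb Ef_v+\mathbb E\bar H\big).$$

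Now $\int_0^\infty H(v)f_v\,dv/v=C\bar H$ and $\int_1^\infty H(v)\,dv/v<\infty$. So the range $v\ge t_0$ contributes at most $Ct_0^{-1/(4p)}\mathbb E\bar H$ to $\mathbb EW$. The range $v<t_0$ contributes at most $C\,\mathbb E\int_0^{t_0}H\,d\rho$, which is $o(1)\mathbb E\bar H$ by (8). Since $t_0$ is arbitrary, the lemma follows. ∎

For $t<t'$ we have $0\le s_k(t)-s_k(t')\le s_k(t)(1-t/t')$. Hence
$$V\le\iint B(t)(1-t/t')_+^2\,\rho(dt)\rho(dt')\le2W+\bar r .$$
Since $h\le\operatorname{tr}Q$, Lemma 2 shows that $0<\mathbb E\bar H<\infty$ for large $n$. Inserting Lemmas 2 and 4 in (4) gives
$$\mathcal E(\theta)\le-(2-\lambda-o(1))\,\mathbb E\bar H\qquad\text{uniformly in }\theta\in\ell^2.\tag{10}$$

This proves improvement, and hence minimaxity. The estimator is Bayes, with finite Bayes risk, for a proper prior on $\mathcal H^b$. The loss is strictly convex and the data laws are mutually equivalent, so it is admissible. ∎

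### Proof of Theorem 1(ii)

**The case $\kappa>0$.** Choose $w$ with $1-1/p<w<\min\{1,(2b-1)/p\}$. Since $s_k\le\min(1,k^ps_1)\le(k^ps_1)^w$, we have $h\le Cs_1^w$.

Suppose that $\mathcal E\le0$ at every $\theta=(r,0,0,\dots)$. The function $F(x_1)=\mathbb E[\bar s_1\mid x_1]$ does not depend on $r$ and is nonincreasing in $|x_1|$. Put $m(r)=\mathbb EF(x_1)$. By (4) and Jensen's inequality, $\mathbb E[F^2x_1^2]\le Cm^w$. Splitting at $x_1=r/2$ gives
$$m\le Cr^{-1}m^{w/2}+e^{-r^2/8}.$$
Thus $F(r)\le3m(r)\le Cr^{-2/(2-w)}$ for large $r$. By the choice of $w$,
$$\int_0^Rx\,F(x)\,dx=o\big(R^{2/(p+1)}\big).\tag{11}$$

On the other hand, $x_1\bar s_1=-\partial_1\log Z$, where $Z(x_1)=\int e^{(G-\Lambda-x_1^2)/2}\,d\pi$. By (3),
$$Z(R)\le K\sup_{t\ge0}\exp\Big(-\frac{R^2}{2(1+t)}-ct^{1/p}\Big)\le K'\exp\big(-c'R^{2/(p+1)}\big),$$
where $K,K'$ depend only on $x_2,x_3,\dots$. So almost surely
$$\liminf_{R\to\infty}R^{-2/(p+1)}\int_0^Rx_1\bar s_1\,dx_1\ge c'.$$
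By Fatou's lemma this contradicts (11).

**The case $\kappa<-1$.** Choose $A$ with $2p/(1-\kappa)<A<p$. Then $A>2$, because $1-\kappa<p$. First take $\theta_1=r$ and $\theta_k=\sqrt{A-1}$ for all $k\ge2$. This sequence is not in $\ell^2$, but (3) shows that $\rho_x$ is still defined, and (1) and (4) still hold.

Choose $\delta>0$ with $A(1-\kappa)/p>(2+\delta)(1+\delta)$. Let $B_0$ be $B$ without its first term. By (5), as $t\to\infty$,
$$\mathbb EB_0(t)\sim\frac{A(1-\kappa)}p\,h(t),\qquad \operatorname{Var}B_0(t)\le Ct^{-1/p}h(t)^2 .$$
At $t_j=(1+\delta)^j$, the event $B_0(t_j)<(2+\delta)(1+\delta)h(t_j)$ therefore has probability $O(t_j^{-M})$ for every $M$. On $[t_{j-1},t_j]$ we have $B_0\ge B_0(t_j)$ and $h\le(1+\delta)h(t_j)$. So $B_0\ge(2+\delta)h$ beyond a random point $t_*$ that has all moments and does not depend on $x_1$.

For $t\le t_*$ we have $B(t)\ge x_1^2/(1+t_*)^2$. This exceeds $(2+\delta)\operatorname{tr}Q$ outside an event of probability $O(r^{-M})$. Hence, for every $M$,
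$$\mathcal E\ge\delta\,\mathbb E\bar h-O(r^{-M}).$$

By (3), $\rho((v,\infty))\le K\exp(x_1^2/2-cv^{1/p})$, with $K$ depending only on $x_2,x_3,\dots$. So for large $r$, with probability at least $\frac12$, half of the posterior mass lies below $Cr^{2p}$. As $h\ge s_1$, this gives $\mathbb E\bar h\ge cr^{-2p}$. Thus $\mathcal E>0$ for large $r$.

Finally, set $\theta_k=0$ for $k>L$ and let $L\to\infty$, keeping the same noise. By the strong law, the hypothesis of (3) holds uniformly in $L$, with any slope in $(A,p)$. Hence each $\bar s_k$ converges almost surely. By dominated convergence in (1), $\mathcal E>0$ for large $L$. ∎

### Proof of Theorem 2

Put $N=n^{1/(1+2\gamma-2b)}$. The claimed order is $n^{-1}N^{1-2b}$, and the ball is $\sum k^{2(\gamma-b)}\theta_k^2\le n$.

**The saving is attained.** We locate the posterior scale, in the manner of [15]. Since $0<2(\gamma-b)\le p$, on the ball we have $\sum\theta_k^2s_k(N^p)\le N$, and also $n/N^p\le N$.

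Use $x_k^2\le(1+\delta)\varepsilon_k^2+C_\delta\theta_k^2$ with $1+\delta<p$, and apply (3) to $\sqrt{1+\delta}\,\varepsilon$. On an event of probability at least $\frac12$, depending only on $\varepsilon$,
$$\log\frac{P(t)}{P(t')}\le CN-ct^{1/p}\qquad\text{for }N^p\le t'\le2N^p\le t.$$
On this event half of the posterior mass lies below $C'N^p$. So $\mathbb E\bar H\ge cN^{1-2b}$, and (10) gives the required saving.

**No estimator saves more.** Let the $\theta_k$ be independent, with $\theta_k=0$ for $k>N$. For $k\le N$ give $\theta_k$ the density $L_k^{-1}\cos^2(\pi\theta/2L_k)$ on $[-L_k,L_k]$, where $L_k^2=c(N/k)^\gamma$. Since $\gamma>2b-1$, this prior is supported in the ball for small $c$.

By the van Trees inequality [7], the Bayes risk for a unit-variance normal mean is at least $(1+\mathcal I)^{-1}$, where $\mathcal I$ is the Fisher information of the prior. Here $\mathcal I=\pi^2/L_k^2$. So every estimator satisfies
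$$\operatorname{tr}Q-n\sup R_n\le\pi^2\sum_{k\le N}q_kL_k^{-2}+\sum_{k>N}q_k\le CN^{1-2b}.\qquad∎$$

## PROOFS - GENERAL RULES

By rescaling $z$ we may take $n=1$. The operator
$$\Sigma_t=S_tQ=S_t(Q+tC_0)S_t^*$$
is self-adjoint, positive, injective and trace class.

Fix $t_0$, and write $S=S_{t_0}$, $\Sigma=\Sigma_{t_0}$ and $v=Sz$. Consider rules $\rho=w(v)\delta_{t(v)}+(1-w(v))\delta_\infty$. If $wS_{t(v)}z$ is $C^1$ in $z$ with bounded derivative, Gaussian integration by parts gives
$$R_1-\operatorname{tr}Q=\mathbb E\big[w^2\|S_{t(v)}z\|^2-2\operatorname{div}(wX)\big],\qquad X(v)=\Sigma S_{t(v)}S^{-1}v.\tag{12}$$
Here $\operatorname{div}$ is the trace of the derivative in $v$.

For $t(v)\equiv t_0$ and $w=\epsilon/(1+\|v\|^2)$, the integrand is at most $w(\epsilon-2\operatorname{tr}\Sigma+4\|\Sigma\|)$. This recovers a classical sufficient condition (compare [5, 16]):
$$\operatorname{tr}\Sigma_{t_0}>2\|\Sigma_{t_0}\|\text{ for some }t_0\quad\Longrightarrow\quad\text{some rule improves.}\tag{13}$$

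### Proof of Theorem 3

**(i)** The eigenvalues of $\Sigma_t$ are $q_ks_k(t)$. If $0\le\kappa<\kappa_*$, then $tq_ks_k(t)\uparrow k^{-\kappa}\le1$ as $t\to\infty$, and $\sum k^{-\kappa}>2$. If $\kappa<0$, then $\|\Sigma_t\|\le t^{-a}=o(h(t))$ by (5). In both cases (13) applies.

**(ii)** Put $c_k=k^{-\kappa}$, $\bar c=\sum_{k\ge2}c_k\le1$ and $s=\bar s_1$. Every rule satisfies $q_k\bar s_k\le c_ks$. We must show that $s=0$ almost surely. The data laws are equivalent, so if this fails we may assume, reflecting $x_1$ if necessary, that $s>0$ with positive probability on $\{x_1>0\}$.

Fix $\theta_1=r$ and $v\ge0$. For $k\ge2$ draw $\theta_k\sim\mathcal N(0,e^{2c_kv}-1)$ independently. Then $\theta\in\ell^2$ almost surely. For $k\ge2$ the variables $\zeta_k=e^{-c_kv}x_k$ are standard normal, and $x_k\mathbb E[\varepsilon_k\mid x]=\zeta_k^2$. Put $Y=\sum_{k\ge2}c_k\zeta_k^2$. Averaging $\mathcal E\le0$ in (1) gives
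$$\tfrac12\mathbb E[s^2x_1^2]\le\mathbb E[sx_1\varepsilon_1]+\mathbb E[sY].\tag{14}$$
Differentiating the Gaussian densities shows that, for $\varphi=s$ or $\varphi=sx_1$,
$$\partial_r\mathbb E\varphi=\mathbb E[\varphi\varepsilon_1],\qquad \partial_v\mathbb E\varphi=\mathbb E[\varphi(Y-\bar c)].\tag{15}$$

*Step 1: $\mathbb E[sx_1]$ cannot decay fast.* Let $m_j(r)=\int_0^\infty e^{-v}\,\mathbb E[sx_1^j]\,dv$ for $j=0,1$. By (15) and integration by parts in $v$, we have $\int e^{-v}\mathbb E[sY]\,dv\le2m_0$. So (14) gives $m_1'\ge-2m_0$.

We can write $m_j(r)=\mathbb E[x_1^jF(x_1)]$, where $0\le F\le1$ does not depend on $r$ and is not almost everywhere zero on $(0,\infty)$. The ratio $m_1/m_0$ is the mean of an exponential family in $r$. It is therefore nondecreasing, and it is eventually positive. Hence $m_1\ge ce^{-Cr}$ for large $r$.

The region $x_1<r/2$ contributes only $O(re^{-r^2/8})$ to $m_0$ and $m_1$. So eventually $m_0\le3m_1/r$, which gives $m_1'\ge-6m_1/r$ and $m_1\ge cr^{-6}$. Thus for every large $r_0$ there is a $v_0$ with $\mathbb E[sx_1]\ge r_0^{-7}$ at $(r_0,v_0)$.

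*Step 2: blow-up.* For $r\ge r_0$ let $U(r)$ be $\mathbb E[sx_1]$ at $(r,\,v_0+\log(r/r_0))$. By (14) and (15),
$$U'+\frac{\bar c}{r}U\ge\tfrac12U^2+\frac1r\mathbb E[sY\varepsilon_1].$$
The law of $(Y,\varepsilon_1)$ is fixed and has all moments. When $Y$ and $|\varepsilon_1|$ are at most $r^{1/4}$, we have $|Y\varepsilon_1|\le2r^{-1/2}x_1$. Therefore $|\mathbb E[sY\varepsilon_1]|\le2r^{-1/2}U+Cr^{-9}$, with $C$ independent of $r_0$ and $v_0$.

Let $E(r)=r^{\bar c}e^{-4/\sqrt r}$, which lies in $[\frac12,r]$ for large $r$. Then $Z=EU-Cr^{-8}$ satisfies $Z'\ge(EU)^2/(2r)$, and $Z(r_0)>0$ if $r_0$ is large. So $Z>0$ and $Z'\ge Z^2/(2r)$ on $[r_0,\infty)$. This gives $1/Z(r_0)\ge\frac12\log(r/r_0)$ for all $r\ge r_0$, which is impossible. ∎

### Proof of Theorem 4

The idea is pole placement from linear control theory. We use $t(v)$ as a feedback that increases $\operatorname{div}X$ while keeping a narrow cone invariant.

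Take $t_0>0$ small. Let $\psi$ be a unit eigenvector of $\Sigma$ for its largest eigenvalue $\lambda_1$. If $\lambda_1$ is multiple, (13) applies, so assume it is simple.

We claim that $S\psi$ is not parallel to $\psi$. Otherwise $\psi$ would be an eigenvector of $J$, of $Q=S^{-1}\Sigma$ and of $C_0=JQ$. Since $\Sigma_{t_0}\to Q$ in norm as $t_0\to0$, its eigenvalue for $Q$ would be the largest one. This is excluded by hypothesis.

Since $\Sigma$ is injective, the vector
$$e=\partial_t\big(\Sigma S_tS^{-1}\psi\big)\big|_{t=t_0}=t_0^{-1}\Sigma(S-I)\psi$$
is not parallel to $\psi$ either. Choose a unit eigenvector $\chi\perp\psi$ of $\Sigma$, with eigenvalue $\lambda'$, such that $\langle e,\chi\rangle\ne0$. Define $\delta>0$ and $c\in\mathbb R$ by
$$2\delta=\operatorname{tr}\Sigma-\lambda_1-\lambda',\qquad c\,\langle e,\chi\rangle=\lambda_1-\lambda'-\delta .$$

Write $v=r(\psi+y)$ with $r>0$ and $y\perp\psi$. For small $y$ set $t(v)=t_0+c\langle y,\chi\rangle$. Then $X$ is smooth and homogeneous of degree one, with $X(\psi)=\lambda_1\psi$ and derivative $\Sigma+c\langle\cdot,\chi\rangle e$ at $\psi$. Letting a dot denote differentiation along $X$, we find
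$$\operatorname{div}X=2\lambda_1+\delta+O(\|y\|),\qquad \dot r/r=\lambda_1+O(\|y\|),\qquad \dot y=My+O(\|y\|^2).$$
Here $M=\Sigma-\lambda_1+c\langle\cdot,\chi\rangle e^\perp$ acts on $\psi^\perp$, and $e^\perp$ is the projection of $e$ onto $\psi^\perp$.

The operator $M$ is block triangular. Its spectrum consists of $-\delta$ and the spectrum of $\Sigma-\lambda_1$ on $\{\psi,\chi\}^\perp$, so it is strictly negative. Hence
$$\mathcal V(y)=\int_0^\infty\|\exp(sM)y\|^2\,ds$$
is comparable to $\|y\|^2$, and $\dot{\mathcal V}=-\|y\|^2+O(\|y\|^3)$. Choose $\eta>0$ so small that on $\{\mathcal V\le\eta\}$
$$t(v)\ge t_0/2,\qquad \dot{\mathcal V}\le0,\qquad \dot r>0,\qquad \operatorname{div}X-2\dot r/r\ge\delta/2 .$$

Let $\varphi_1$ increase smoothly from $0$ to $1$ on $[1,2]$, and let $\varphi_2$ decrease smoothly from $1$ to $0$ on $[\eta/2,\eta]$. Extend both by constants. Put
$$w=\epsilon\,r^{-2}\varphi_1(r)\,\varphi_2(\mathcal V(y)),$$
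with $w=0$ when $\langle v,\psi\rangle\le1$. Both cut-offs are nondecreasing along $X$, so $\operatorname{div}(wX)\ge\delta w/2$. Also $w^2\|S_{t(v)}z\|^2\le Cw^2r^2\le C\epsilon w$.

The map $z\mapsto wS_{t(v)}z$ is $C^1$ with bounded derivative, so (12) gives
$$R_1-\operatorname{tr}Q\le(C\epsilon-\delta)\,\mathbb Ew .$$
The law of $v$ has full support, so $\mathbb Ew>0$. For small $\epsilon$ the right side is therefore negative at every $u^\dagger\in\mathcal X$. ∎
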